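# Worst-Case Limits of Greedy Selection in Sparse Kernel Principal Components Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse kernel principal components analysis repeatedly selects an example and deflates the kernel matrix. We ask how close to the residual of principal components analysis (PCA) it can be brought by changing the selection rule, and prove two worst-case lower bounds. First, any rule that takes an exact leading principal component whenever one occurs among the deflated examples loses a factor $1.1^k$, against PCA of the same dimension, at one of its first $k\ge7$ steps. This covers every strictly increasing function of the deflated spectrum as a selection criterion. Second, suppose that each step is within a factor $A$ of the best single step. After $r+s$ steps the residual can exceed that of rank-$r$ PCA by a factor exponential in $r/(A(s+1))$, even for a Gaussian kernel of suitable width and with $r$ known. For fixed $A\ge3$ the exponent is tight up to a factor $O(\log(s+2))$. In contrast, every sample has one ordering whose first $k$ examples attain the worst-case optimal factor $O(k/(k-r))$, simultaneously for all $k$ and $r\le k-8\sqrt k$. This last result is existential.

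**Index Terms**—Column subset selection, kernel methods, lower bounds, matching pursuit, Nyström approximation, principal components analysis, volume sampling.

## I. INTRODUCTION

Sparse kernel principal components analysis (SKPCA) approximates a sample by the span of a few of its members [2]. Hussain, Shawe-Taylor, Hardoon and Dhanjal [1] showed that it is a compression scheme, and bounded its expected residual by its training residual plus a complexity term. They compared this bound with bounds for kernel PCA, whose leading term is a tail sum of eigenvalues. They also proposed a generic matching pursuit algorithm [1, Algorithm 4], in which the designer supplies a function to optimize and deflation does the rest. We study how close the residual of that algorithm can come to the eigenvalue tail, whichever function is supplied.

We begin with criteria based on the spectrum. If an example happens to be the leading principal component, then deflating by it minimizes all the remaining eigenvalues at once. Every strictly increasing spectral criterion therefore accepts it. We show that accepting such examples is enough to cause an exponential loss (Theorem 3), even if all other choices are made with unlimited computation.

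Next we allow each step to be worse than the best available step by a factor $A$. We also reveal the target rank $r$ and allow $s$ additional examples. The loss is still exponential in $r/(A(s+1))$ (Theorem 4). This holds for the Gaussian kernel, which is the setting of [1, Corollary 1], and it carries over to the expected residual (Corollary 1). Theorem 5 gives corresponding upper bounds for both classes of rules.

Finally we show that these losses are due to greed, and not to selecting one example at a time. With a delay of order $\sqrt k$ steps, a single ordering attains the optimal guarantee for column selection at all ranks, up to a constant (Theorem 6). Thus, with $s$ a sufficiently large multiple of $\sqrt r$, some ordering always loses only $O(\sqrt r)$, while for fixed $A$ every $A$-greedy ordering can lose $\exp(\Omega(\sqrt r))$.

Our examples have rapidly decaying spectra. They limit what can be guaranteed, and do not conflict with the experiments in [1].

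## II. RELATED WORK

When the number $k$ of examples is fixed in advance, volume sampling comes within a factor $k+1$ of rank-$k$ PCA [3]. It comes within $(k+1)/(k+1-r)$ of rank-$r$ PCA [5]. Deshpande and Rademacher [4] derandomized it by minimizing, at each step, a nondecreasing function of the deflated spectrum that depends on $k$. Theorem 3 shows that no strictly increasing spectral criterion gives even a subexponential guarantee at all steps.

Bad examples are known for individual rules. These include Kahan's matrix for pivoting on the largest norm [6] and the example of Altschuler *et al.* for greedy column selection [7]. Our constructions share with Kahan's the idea of compounding a constant loss along a triangular system. The difference is that they must defeat every run in a class. We know of no earlier lower bound for either class studied here.

On the positive side, randomly pivoted Cholesky has expected factor at most $2^k$ [9]. Further guarantees for greedy and random pivoting appear in [8], [10] and [11]. The proof of Theorem 5 uses the rank-one case of adaptive randomized pivoting [12], an error doubling argument as in [9], and products of pivots as in [11]. Our passage to the Gaussian kernel uses the well-known flat limit [16].

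The existence of nested determinantal samples follows from results of Lyons [17] and of Borcea, Brändén and Liggett [13]. Shah and Urschel [14] used such a chain to obtain row permutations with polynomial growth in Gaussian elimination. Grigori and Xue [15] study incremental column selection by conditional determinantal sampling. In our setting, a nested chain and a union bound give a factor of order $(n/(s+1))^2$ over the first $n$ steps with $s$ additional examples. Theorem 6 improves this to order $n/(s+1)+n^2/(s+1)^3$ by pruning the chain.

## III. LOWER BOUND ANALYSIS

### A. Preliminaries

Let $\mathbf x_1,\dots,\mathbf x_m$ be the examples in feature space. Let $\mathbf K$ be their kernel matrix, of rank $\rho$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ padded by zeros. The residuals of rank-$r$ PCA and of an index set $I$ are

$$\tau_r=\tau_r(\mathbf K)=\sum_{j>r}\lambda_j,\qquad \ell(I)=\sum_{i=1}^m\operatorname{dist}^2\big(\mathbf x_i,\operatorname{span}\{\mathbf x_j:j\in I\}\big).$$

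Hence $\ell(I)\ge\tau_{|I|}$. A *run* is a sequence of indices $i_1,i_2,\dots$, and $I_t=\{i_1,\dots,i_t\}$. We write $I+i$ for $I\cup\{i\}$.

The *deflated sample* at $I$ consists of the projections of the examples orthogonally to $\operatorname{span}\{\mathbf x_j:j\in I\}$. Its kernel matrix $\mathbf R$ has trace $\ell(I)$. As in [1], the covariance of a sample is the uncentered matrix $\sum_i\mathbf x_i\mathbf x_i'$. One more deflation subtracts a positive semidefinite matrix of rank at most one from $\mathbf R$. The result $\hat{\mathbf R}$ therefore satisfies

$$\lambda_j(\hat{\mathbf R})\ge\lambda_{j+1}(\mathbf R)\quad\text{for all }j.\tag{1}$$

*Definition 1 (Eager Run):* A run is *eager* if, whenever some deflated example is a leading eigenvector of the deflated covariance, it selects such an example.

*Definition 2 ($A$-Greedy Run):* For $A\ge1$, a run is *$A$-greedy* if $\ell(I_{t+1})\le A\min_i\ell(I_t+i)$ at every step.

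The SKPCA algorithm [1, Algorithm 2] is both eager and $1$-greedy. Eagerness holds much more widely.

*Claim 1:* Suppose that each step minimizes $\Phi(\lambda_1(\hat{\mathbf R}),\dots,\lambda_m(\hat{\mathbf R}))$, where $\Phi$ is strictly increasing in each argument. Then the run is eager. The function $\Phi$ may depend on the step, the history and the whole sample.

*Proof:* Deflation lowers the trace by the Rayleigh quotient of the selected example. So for $\mathbf R\ne0$, equality holds in (1) for all $j$ exactly when that example is a leading eigenvector. When such examples exist, they are the only minimizers. ■

We will need two known results. Write $e_t$ for the $t$th elementary symmetric polynomial, and $e_t(\mathbf K)$ for its value on the eigenvalues. For $0\le t\le\rho$, *volume sampling* is the distribution $\mu_t(I)=\det\mathbf K[I,I]/e_t(\mathbf K)$ on sets of size $t$.

*Theorem 1 (Volume Sampling [3], [5]):* For $0\le r\le t\le\rho$,

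$$v_t:=\mathbb E_{\mu_t}\ell(I)=(t+1)\frac{e_{t+1}(\mathbf K)}{e_t(\mathbf K)}\le\frac{t+1}{t+1-r}\,\tau_r .$$

*Theorem 2 (Monotone Coupling [13]):* For $0\le t<\rho$ there is a random pair $I\subset J$ with $I\sim\mu_t$ and $J\sim\mu_{t+1}$.

Theorem 2 is the statement that strongly Rayleigh measures have stochastically increasing levels [13, Theorem 4.19], applied to the determinantal measure proportional to $\det\mathbf K[I,I]$.

### B. Eager Rules

We build the hard sample backwards, using two operations that one deflation undoes exactly. Each adjoins a unit vector $\mathbf w$ orthogonal to the current space and has a large parameter $M$. We ignore examples that have been deflated to zero.

*Lemma 1 (Split):* Let $\mathbf z\ne0$ be an example of a sample $S$, and let $M>\|\mathbf z\|/2$. Put $\theta=(1-\|\mathbf z\|^2/(4M^2))^{-1/2}$. Let $\mathbf T$ be the linear map that multiplies $\mathbf z$ by $\theta$ and fixes $\mathbf z^\perp$. Replace $\mathbf z$ by the two *twins*

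$$\tfrac12\mathbf T\mathbf z\pm M\mathbf w,$$

and replace every other example $\mathbf x$ by $\mathbf T\mathbf x$. Deflating by either twin gives a sample isometric to $S$. Any other selection leaves residual at least $2M^2$.

*Proof:* Let $\mathbf P$ project orthogonally to one twin. On the old space, $\mathbf P\mathbf T$ fixes $\mathbf z^\perp$ and maps $\mathbf z$ to a vector orthogonal to that subspace. Moreover

$$\|\mathbf P\mathbf T\mathbf z\|^2=\frac{\theta^2\|\mathbf z\|^2M^2}{\theta^2\|\mathbf z\|^2/4+M^2}=\|\mathbf z\|^2 .$$

Thus $\mathbf P\mathbf T$ is an isometry. The twins sum to $\mathbf T\mathbf z$, so the other twin is projected to $\mathbf P\mathbf T\mathbf z$. Any other selection is orthogonal to $\mathbf w$ and leaves both coordinates $\pm M$ intact. ■

*Lemma 2 (Lift):* Let the numbers $\nu(\mathbf x)$, not all zero, satisfy $\sum_{\mathbf x\in S}\nu(\mathbf x)\mathbf x=0$. Replace each $\mathbf x$ by $\mathbf x+M\nu(\mathbf x)\mathbf w$, and add $\mathbf w$ as a new example. For large $M$, an eager step on the new sample gives back $S$.

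*Proof:* The hypothesis makes the new covariance block diagonal. Its blocks are the old covariance and the scalar $1+M^2\sum\nu(\mathbf x)^2$. For large $M$ the leading eigenspace is spanned by $\mathbf w$, which is an example. An eager step therefore deletes the new coordinate. ■

We can now state the first main result.

*Theorem 3:* For every $k\ge7$ there is a sample of fewer than $2k$ examples on which every eager run has

$$\ell(I_t)\ge1.1^k\,\tau_t>0\quad\text{for some }t\le k.$$

*Proof:* Let $L=\lfloor(k+1)/8\rfloor$. Put $f_1=1$ and $f_j=\sqrt{8\cdot9^{j-2}}$ for $2\le j\le L$, so that

$$\sum_{i\le j}f_i^2=9^{j-1},\qquad f_j^2=8\sum_{i<j}f_i^2\quad(j\ge2).\tag{2}$$

Start in one dimension with the examples $\mathbf z_j=f_j\mathbf v$, where $\|\mathbf v\|=1$. Examples keep their names when an operation transforms them. For $j=L,L-1,\dots,1$ carry out the following stage.

1. Split $\mathbf z_j$, then its two twins, then the resulting four examples. These seven splits produce eight *descendants* of $\mathbf z_j$.
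2. If $j\ge2$, apply a lift with $\nu(\mathbf z_i)=f_i$ for $i<j$, with $\nu=-f_j/8$ on the descendants of $\mathbf z_j$, and with $\nu=0$ elsewhere.

We check that the lift is allowed. At the start of stage $j$ there is a vector $\mathbf v$ with $\mathbf z_i=f_i\mathbf v$ for all $i\le j$. Update $\mathbf v$ to $\mathbf T\mathbf v$ at each split. The descendants then sum to $f_j\mathbf v$, and (2) gives $\sum\nu(\mathbf x)\mathbf x=0$. After the lift, the examples $\mathbf z_i$ with $i<j$ equal $f_i(\mathbf v+M\mathbf w)$, as the next stage requires.

There are $8L-1\le k$ operations, and each raises the rank by one. The final sample has $9L-1$ examples and spans a space of dimension $8L$. In each split we take $2M^2$ to be at least $1.1^k$ times the trace of the kernel matrix before that split.

*The residual of the run.* The run meets the operations in reverse order. It undoes each lift that it reaches, by Lemma 2. Suppose that it first fails to undo a split at step $t$. Selecting a twin would have left a residual equal to the trace before that split, so this trace is at least $\tau_t$. Lemma 1 gives $\ell(I_t)\ge2M^2\ge1.1^k\tau_t$, and we are done. Otherwise the run undoes every operation, and

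$$\ell(I_{8L-1})=\sum_{j\le L}f_j^2=9^{L-1}.\tag{3}$$

*The residual of PCA.* We follow a test vector $\mathbf p$ through the construction, starting from the original unit vector $\mathbf v$. At a split, replace $\mathbf p$ by $\mathbf T^{-1}\mathbf p$. This preserves its inner products with the unsplit examples and gives each twin half the inner product of its parent. At the lift of stage $j$, add $(2^{L-j}/M)\mathbf w$ to $\mathbf p$. This adds $2^{L-j}\nu(\mathbf x)$ to the inner product with each existing example $\mathbf x$.

At the start of stage $j$ we have $\langle\mathbf p,\mathbf z_i\rangle=2^{L-j}f_i$ for $i\le j$, and $\mathbf p$ is orthogonal to all descendants from earlier stages. This follows by induction, since the lift doubles the values on $\mathbf z_1,\dots,\mathbf z_{j-1}$ and cancels those on the descendants of $\mathbf z_j$.

At the end, $\mathbf p$ has inner product $2^{L-1}/8$ with each of the eight descendants of $\mathbf z_1$. Its only other nonzero inner products are the values $2^{L-j}/M$ on the examples added by lifts. Lifts do not decrease $\|\mathbf p\|$, and a split divides it by at most $\theta$. Taking each $M$ large enough in turn makes those other inner products arbitrarily small and each $\theta$ arbitrarily close to one. The smallest covariance eigenvalue then satisfies

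$$\tau_{8L-1}\le\frac{\sum_{\mathbf x}\langle\mathbf p,\mathbf x\rangle^2}{\|\mathbf p\|^2}\le2\cdot\frac{4^{L-1}}{8}.$$

By (3) the ratio is at least $4(9/4)^{L-1}$. Since $1.1^{14}<4$ and $1.1^8<9/4$, this exceeds $1.1^{8L+6}\ge1.1^k$. ■

### C. Approximately Greedy Rules

The previous construction uses exact eigenvectors and allows no additional examples. The next has neither restriction, and the loss occurs at a prescribed step.

*Theorem 4:* Let $A\ge1$, and let $r$ and $s\ge0$ be integers with

$$L=\left\lfloor\frac{r}{(4A+2)(2s+1)}\right\rfloor\ge1 .$$

There are a finite sample in $\mathbb R^{r+2s}$, with repetitions, and a Gaussian kernel for which every $A$-greedy run has

$$\ell(I_{r+s})>\tfrac12\,4^L\,\tau_r>0 .$$

We first work with the linear kernel and coordinates of very different sizes. Let $g_1,\dots,g_n$ be a basis of the real functions on an $n$-point set $\Omega$, and let $V_t=\operatorname{span}(g_1,\dots,g_t)$. Given $d<n$, put $p_i=\min(i,d+1)$ and define the examples

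$$\mathbf x_\omega=\big(\epsilon^{p_i}g_i(\omega)\big)_{i=1}^n,\qquad\omega\in\Omega.\tag{4}$$

Call the set $I$ formed by $t\le d$ selections *regular* if no nonzero function in $V_t$ vanishes on it. In that case exactly one function $N_I\in g_{t+1}+V_t$ vanishes on $I$. It is nonzero, and for $t<d$ the set $I+\omega$ is regular exactly when $N_I(\omega)\ne0$. Norms of functions are Euclidean norms.

*Lemma 3:* Let $I$ be formed by $t\le d$ selections, and let $\epsilon\to0$. If $I$ is not regular, then $\ell(I)\ge c\epsilon^{2t}$ for some $c>0$. If $I$ is regular, then $\ell(I)=O(\epsilon^{2t+2})$, and for $t<d$

$$\ell(I)=\epsilon^{2t+2}\big(\|N_I\|^2+o(1)\big).$$

*Proof:* Suppose that $N=\sum c_ig_i\ne0$ vanishes on $I$. The vector $(c_i\epsilon^{-p_i})_i$ has inner product $N(\omega)$ with $\mathbf x_\omega$. It is thus orthogonal to the selected examples, and

$$\ell(I)\ge\frac{\|N\|^2}{\sum_ic_i^2\epsilon^{-2p_i}}.\tag{5}$$

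This proves both lower bounds.

If $I$ is regular, then for each $\omega$ there are coefficients $a_\xi$, independent of $\epsilon$, with $g(\omega)=\sum_{\xi\in I}a_\xi g(\xi)$ for all $g\in V_t$. The first $t$ coordinates of $\mathbf x_\omega-\sum a_\xi\mathbf x_\xi$ vanish, and the next is $\epsilon^{t+1}N_I(\omega)$. The rest are $O(\epsilon^{t+1})$, and are $O(\epsilon^{t+2})$ when $t<d$. This proves the upper bounds. ■

*Lemma 4 (Flat Limit):* Fix a finite sample in Euclidean space. Let $\ell^\delta$ and $\tau^\delta$ denote its residuals for the kernel $\exp(-\delta^2\|\mathbf x-\mathbf y\|^2/2)$, and let $\tau$ refer to the linear kernel. For nonempty $I$, as $\delta\to0$,

$$\delta^{-2}\ell^\delta(I)\to\sum_i\operatorname{dist}^2\big(\mathbf x_i,\operatorname{aff}\{\mathbf x_j:j\in I\}\big),\qquad\limsup\delta^{-2}\tau^\delta_{d+1}\le\tau_d .$$

*Proof:* A feature map is

$$\mathbf x\mapsto\exp(-\delta^2\|\mathbf x\|^2/2)\,\big(1,\ \delta\mathbf x,\ \delta^2\mathbf x^{\otimes2}/\sqrt{2!},\ \dots\big)=(1,\delta\mathbf x,0,\dots)+O(\delta^2).$$

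Approximating by affine combinations of the selected examples gives the upper bound for the first limit. For the lower bound, take an affine function $c+\langle\mathbf v,\cdot\rangle$ with $\|\mathbf v\|=1$ that vanishes on the selected examples. The vector $(c,\mathbf v/\delta,0,\dots)$ is orthogonal to their features. The squared residual of $\mathbf x$ is therefore at least

$$\exp(-\delta^2\|\mathbf x\|^2)\,\frac{(c+\langle\mathbf v,\mathbf x\rangle)^2}{c^2+\delta^{-2}}.$$

If $\mathbf x$ lies outside the affine hull, the affine function can be chosen so that its value at $\mathbf x$ is the distance to the hull.

For the second assertion, project onto the constant coordinate together with the best $d$-dimensional subspace of the linear coordinates. ■

*Proof of Theorem 4:* Put $d=r-1$, $q=2s+1$ and $G=2\lceil2A\rceil$. Then $G$ is even and $4A\le G<4A+2$.

A *chain* consists of $L$ disjoint layers of $G$ points each. Write $1_j$ for the indicator of layer $j$. Choose a basis $h_{j,1},\dots,h_{j,G-1}$ of the functions supported on layer $j$ with sum zero, such that $h_{j,1}$ equals $\pm1$ throughout the layer. For $j<L$ put $a_j=1_j+2\cdot1_{j+1}$. List these $LG-1$ functions in the order

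$$h_{1,1},\dots,h_{1,G-1},\ a_1,\ h_{2,1},\dots,h_{2,G-1},\ a_2,\ \dots,\ a_{L-1},\ h_{L,1},\dots,h_{L,G-1}.$$

Let $\Omega$ consist of $q$ chains and $d-q(LG-1)\ge0$ isolated points. The basis $(g_i)$ starts with the indicators of the isolated points and continues with the lists of the chains, one after another. This accounts for $d$ functions. It ends with the $q$ functions $1_L$, one from each chain. Define the examples by (4).

*The first $d$ steps.* Take $\epsilon$ small. A regular extension always exists, so by Lemma 3 an $A$-greedy run is regular throughout its first $d$ steps. It begins by selecting the isolated points.

Suppose that the run has reached $h_{j,1}$ in some chain, and that within this chain it has selected exactly the layers before $j$. During the next $G-1$ steps, $N_I$ is a combination of the functions $h_{j,i}$, since these vanish on all selections made before. The run therefore selects all points of layer $j$ except one, say $\omega$. If $j<L$, then at the next step

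$$N_I=G\,1_{\{\omega\}}+2\cdot1_{j+1},$$

because this function vanishes on $I$ and differs from $a_j$ by a function of sum zero on layer $j$. So the run selects either $\omega$ or a point $\xi$ of layer $j+1$. In these two cases

$$N_{I+\omega}=h_{j+1,1},\qquad N_{I+\xi}=h_{j+1,1}-\tfrac12h_{j+1,1}(\xi)\,N_I .$$

Their squared norms are $G$ and $G^2/4+2G>AG$. By Lemma 3 the run must select $\omega$.

By induction, after $d$ steps the run has selected everything except one point in the last layer of each chain.

*The remaining $s$ steps.* At least $s+1$ chains receive no further selection. Consider one of them, with omitted point $\omega$. The function $G\,1_{\{\omega\}}$ vanishes on all selections, and it is $1_L$ plus a combination of the $h_{L,i}$. Apply (5) to this function. The vectors used for different chains have disjoint supports, so the bounds add:

$$\ell(I_{d+s})\ge(s+1)\,G^2\epsilon^{2d+2}(1-o(1)).$$

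On the other hand, $1_{j+1}\equiv-\frac12 1_j$ modulo $V_d$, and hence $1_L\equiv(-\frac12)^{L-1}1_1$. Projecting the last $q$ coordinate functions onto $V_d$ gives a rank-$d$ approximation of the data. It shows that

$$\tau_d\le q\,G\,4^{1-L}\epsilon^{2d+2}.$$

Since $(s+1)/q>1/2$ and $G\ge4$, we can fix $\epsilon$ so that $\ell(I_{d+s})>\frac12 4^L\tau_d$.

*The Gaussian kernel.* Add $W$ copies of the origin, and consider the affine residual of Lemma 4. Selecting the origin first leaves $\sum_\omega\|\mathbf x_\omega\|^2$, whereas selecting $\mathbf x_\omega$ leaves at least $W\|\mathbf x_\omega\|^2$. For large $W$ an $A$-greedy run must therefore start at the origin. From then on the affine and linear residuals coincide. Selecting the origin again has the same effect as repeating a selection, which is excluded during the next $d$ steps.

Every exclusion above, and the final bound, is one of finitely many strict inequalities. By Lemma 4 they all hold for the Gaussian kernel when $\delta$ is small, with $r=d+1$ in place of $d$. The sample has more than $r$ distinct points, so $\tau_r^\delta>0$. ■

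The loss is inherited by the expected residual, which is the quantity bounded in [1].

*Corollary 1:* Let $\mathcal D$ be the uniform distribution on the sample of Theorem 4, counted with multiplicity, and use the same kernel. Draw $m$ independent examples from $\mathcal D$. With probability tending to one as $m\to\infty$, every $A$-greedy run of $r+s$ steps has expected residual greater than $\frac12 4^L$ times that of the best $r$-dimensional subspace.

*Proof:* Normalized training residuals are continuous in the frequencies of the finitely many points. These frequencies converge to $\mathcal D$. So with probability tending to one, every point appears and the strict inequalities that constrain the first $r$ steps hold. The final bound of Theorem 4, divided by its sample size, is the assertion for $\mathcal D$. ■

### D. Upper Bounds

We now show that both lower bounds have the right exponential form.

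*Theorem 5:* For every sample and all integers $k,r,s\ge0$:

(a) some eager run has $\ell(I_t)\le2^{k+1}\tau_t$ for all $t\le k$;

(b) some $3$-greedy run has $\ell(I_{r+s})\le2(2s+3)^{r/(s+1)}\tau_r$.

*Proof:* Once the deflated matrix is zero there is nothing more to prove, so assume $\mathbf R\ne0$. Put

$$E_{b,j}(\mathbf R)=e_b\big(\lambda_{j+1}(\mathbf R),\lambda_{j+2}(\mathbf R),\dots\big).$$

Let $\mathbf u$ be a unit leading eigenvector of $\mathbf R$, and select index $y$ with probability $u_y^2$. We claim that for $b,j\ge1$,

$$E_{b,j-1}(\hat{\mathbf R})\ge E_{b,j}(\mathbf R),\qquad\mathbb E\,E_{b,j-1}(\hat{\mathbf R})\le(b+1)E_{b,j}(\mathbf R).\tag{6}$$

The first inequality follows from (1). For the second, write the deflated examples as $\mathbf x_i=\sqrt{\lambda_1(\mathbf R)}\,u_i\mathbf v+\tilde{\mathbf x}_i$, where $\mathbf v$ is the corresponding unit principal component. Then $\sum u_i\tilde{\mathbf x}_i=0$, and the covariance $\tilde{\mathbf C}$ of the $\tilde{\mathbf x}_i$ has eigenvalues $\lambda_2(\mathbf R),\lambda_3(\mathbf R),\dots$.

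Put $\mathbf z=\tilde{\mathbf x}_y/u_y$, so that $\mathbb E\,\mathbf z\mathbf z'\preceq\tilde{\mathbf C}$. The newly deflated examples are orthogonal projections of the vectors

$$\mathbf x_i-(u_i/u_y)\mathbf x_y=\tilde{\mathbf x}_i-u_i\mathbf z,$$

whose covariance is $\tilde{\mathbf C}+\mathbf z\mathbf z'$. Compress this matrix to the complement of the first $j-1$ eigenvectors of $\tilde{\mathbf C}$. In an eigenbasis the compression is $\operatorname{diag}(\boldsymbol\beta)+\boldsymbol\zeta\boldsymbol\zeta'$, where $e_b(\boldsymbol\beta)=E_{b,j}(\mathbf R)$ and $\mathbb E\zeta_i^2\le\beta_i$. By Cauchy interlacing,

$$E_{b,j-1}(\hat{\mathbf R})\le e_b(\boldsymbol\beta)+\sum_i\zeta_i^2\,e_{b-1}(\boldsymbol\beta_{-i}),$$

where $\boldsymbol\beta_{-i}$ omits the $i$th entry. Since $\sum_i\beta_ie_{b-1}(\boldsymbol\beta_{-i})=b\,e_b(\boldsymbol\beta)$, this proves (6).

For (a), take a leading eigenvector when one is available, and otherwise use this random step. In both cases (6) holds with $b=1$. Hence $\mathbb E\,\ell(I_t)\le2^t\tau_t$. If $\tau_t=0$ then $\ell(I_t)=0$ almost surely. The sum of the remaining ratios $\ell(I_t)/\tau_t$ over $t\le k$ has mean below $2^{k+1}$, which gives the run.

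For (b), put $b=s+1$. We repeatedly use the fact that two nonnegative random variables of mean at most one are both at most two for some outcome. If a normalizing quantity below is zero, the corresponding bound holds for every outcome.

In the first $r$ steps, apply (6) with the pairs $(1,1)$ and $(b,j)$, for $j=r,\dots,1$. The excesses over the lower bounds in (6) have means at most $\tau_1(\mathbf R)$ and $bE_{b,j}(\mathbf R)$. So we can select $y$ with

$$\operatorname{tr}\hat{\mathbf R}\le3\tau_1(\mathbf R),\qquad E_{b,j-1}(\hat{\mathbf R})\le(2b+1)E_{b,j}(\mathbf R).$$

By (1) such a step is $3$-greedy. After $r$ steps,

$$e_b(\mathbf R)\le(2b+1)^rE_{b,r}(\mathbf K)\le(2b+1)^r\tau_r^b/b!\,.$$

In the last $s$ steps, draw $y$ with probability $\mathbf R[y,y]/\operatorname{tr}\mathbf R$. Summing the Schur complement formula over principal minors gives

$$\mathbb E\,e_{p-1}(\hat{\mathbf R})=p\,e_p(\mathbf R)/\operatorname{tr}\mathbf R .$$

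The case $p=2$ yields $\mathbb E\operatorname{tr}\hat{\mathbf R}\le2\tau_1(\mathbf R)$. For $p=b,\dots,2$ we can therefore take a $3$-greedy step with $e_{p-1}(\hat{\mathbf R})\operatorname{tr}\mathbf R\le2p\,e_p(\mathbf R)$. Chaining these inequalities, we obtain

$$\ell(I_{r+s})^b\le\prod_{t=r}^{r+s}\ell(I_t)\le2^s(2b+1)^r\tau_r^b .$$

Taking $b$th roots proves (b). ■

## IV. EXTENSIONS: ORDERINGS THAT ARE NOT GREEDY

We now drop both restrictions on the run. It remains one sequence of selections and deflations, and no selection is ever withdrawn.

*Theorem 6:* Fix any sample.

(a) Let $c\ge1$ be an integer, and put $\alpha_c=(1+1/c)(1+c)^{1/(2c)}$. There is a run such that, for all $k\ge1$ and $0\le r\le k-4\sqrt{ck}$,

$$\ell(I_k)\le\alpha_c\,\frac{k+1}{k+1-r-4\sqrt{ck}}\;\tau_r .$$

(b) Let $0\le s\le n$ be integers, and put $b=\lfloor s/3\rfloor+1$. There is a run such that, for all $0\le r\le n-s$,

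$$\ell(I_{r+s})\le3\,\frac{n+1}{b}\left(1+\frac{n+1}{b^2}\right)\tau_r .$$

With $c=1$, part (a) gives the factor $6(k+1)/(k+1-r)$ whenever $k-r\ge8\sqrt k$. Since $\alpha_c\to1$, the constant $6$ can be replaced by any number above one if $8$ is replaced by a larger constant. With $s=0$, part (b) gives a quadratic factor in the setting where Theorem 3 gives an exponential one.

The proof keeps a family of candidate sets and discards the bad ones from time to time. The survivors may have exponentially small probability, so a union bound is of no use. Instead we use the fact that a large average residual forces the probability of the family to grow at the next step. This cannot happen at every step of a long window.

*Lemma 5 (Pruning):* Let $0\le t_1<t_2<\cdots$ be integers, put $b_i=t_{i+1}-t_i$, and let $u>1$. There is a run with $\ell(I_\rho)=0$ such that every window $[t_i,t_{i+1})$ with $t_{i+1}\le\rho$ contains a step $t$ with

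$$\ell(I_t)\le u\left(\frac{u}{u-1}\right)^{(i-1)/b_i}v_t .\tag{7}$$

*Proof:* Let $\mathcal F$ be a nonempty family of sets in the support of $\mu_t$, where $t<\rho$. Let $\mathcal F^+$ consist of the sets in the support of $\mu_{t+1}$ that contain a member of $\mathcal F$. By Theorem 2,

$$\mu_{t+1}(\mathcal F^+)\ge\mu_t(\mathcal F).\tag{8}$$

The Schur complement formula gives

$$\ell(I)\det\mathbf K[I,I]=\sum_{y\notin I}\det\mathbf K[I+y,I+y].$$

Sum this over $I\in\mathcal F$. Each member of $\mathcal F^+$ is counted at most $t+1$ times, so

$$\mathbb E_{\mu_t}[\ell(I)\mid I\in\mathcal F]\le v_t\,\frac{\mu_{t+1}(\mathcal F^+)}{\mu_t(\mathcal F)}.\tag{9}$$

Start with $\mathcal F_0=\{\emptyset\}$ and set $\mathcal F_{t+1}=\mathcal F_t^+$, except for one pruning in each window. We maintain the invariant that the family enters window $i$ with probability at least $\pi_i=(1-1/u)^{i-1}$. This holds for $i=1$ by (8).

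Tentatively extend the family from $t_i$ to $t_{i+1}$ without pruning. The product of the $b_i$ ratios $\mu_{t+1}(\mathcal F_{t+1})/\mu_t(\mathcal F_t)$ is at most $1/\pi_i$. At some step $t$ of the window, the ratio is therefore at most $\pi_i^{-1/b_i}$.

Remove from that $\mathcal F_t$ the sets that violate (7). By (9) and Markov's inequality, they carry at most a fraction $1/u$ of its probability. Recompute the later families from the pruned one. By (8), the invariant holds for window $i+1$.

After the last complete window, continue without pruning up to size $\rho$. The family $\mathcal F_\rho$ is nonempty, and its members span the sample. Choose one and trace it back through $\mathcal F_{\rho-1},\dots,\mathcal F_0$ to obtain the run. ■

*Proof of Theorem 6:* In both parts the residual vanishes from step $\rho$ onwards, so we consider only steps $k<\rho$.

For (a), apply Lemma 5 with $t_i=ci^2$ and $u=1+1/c$. Then $b_i=c(2i+1)$, and the multiplier of $v_t$ in (7) is at most $\alpha_c$. The hypotheses imply $k\ge16c$. Put $i=\lfloor\sqrt{k/c}\rfloor-1$. Then $t_{i+1}\le k$ and

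$$t_i\ge c\big(\sqrt{k/c}-2\big)^2\ge k-4\sqrt{ck}\ge r .$$

For the step $t$ supplied by this window we have $\ell(I_k)\le\ell(I_t)\le\alpha_cv_t$. Theorem 1 gives the bound.

For (b), take $t_i=(i-1)b$, $N=\lfloor(n+1)/b\rfloor$ and $u=1+N/b$. For $i\le N$ the multiplier in (7) is at most

$$u\,(1+b/N)^{N/b}\le3\big(1+(n+1)/b^2\big).$$

Let $k=r+s$. The integers $k-2b+2,\dots,k$ are nonnegative and contain one of the first $N$ windows. Every $t$ among them has $t+1-r\ge s-2b+3\ge b$. Theorem 1 gives $v_t\le(n+1)\tau_r/b$, and the bound follows from $\ell(I_k)\le\ell(I_t)$. ■

The factor obtained for $k-r\ge8\sqrt k$ is optimal up to a constant, even for subsets chosen separately for each $k$ and $r$. Lower bounds of this kind are standard [3], [5]. We include a version that covers the whole range.

*Claim 2:* For $0\le r<k$ there is a kernel matrix on which every set $I$ of size $k$ has

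$$\ell(I)\ge\frac{k+1}{4(k+1-r)}\,\tau_r>0 .$$

*Proof:* Let $s=k-r$ and $m=k+s$. By the Schur–Horn theorem there is an $m\times m$ orthogonal projection $\mathbf Q$ of rank $2s$ with constant diagonal $2s/m$. Put $\mathbf K=\mathbf I-\mathbf Q+\epsilon\mathbf Q$ with $0<\epsilon<1$, so that $\tau_r=2s\epsilon$. Each of the $s$ omitted examples has squared residual at least

$$1/\mathbf K^{-1}[i,i]\ge m\epsilon/(m\epsilon+2s).$$

As $\epsilon\to0$, the resulting lower bound on $\ell(I)/\tau_r$ tends to $m/(4s)$. This is strictly larger than the stated factor. ■

## V. CONCLUSION

We have shown that the generic matching pursuit algorithm of [1] cannot be given a subexponential guarantee against PCA at all steps by any strictly increasing spectral criterion. If it stays within a factor $A$ of the best step and uses $s$ additional examples, a guarantee polynomial in $r$ requires $A(s+1)=\Omega(r/\log r)$, even for Gaussian kernels. Without these restrictions, one ordering attains the optimal worst-case factor, up to a constant, whenever $k-r\ge8\sqrt k$.

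Several gaps remain. The best exponential base for eager runs lies between $1.1$ and $2$, and Theorem 3 does not cover eager runs with additional examples. For fixed $A\ge3$, the exponents in Theorems 4 and 5 differ by a factor of order $\log(s+2)$, and we have not matched the dependence on growing $A$. We do not know whether the delay of order $\sqrt k$ in Theorem 6 is necessary. Its proof works with exponentially large families and does not give an efficient algorithm.
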